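\documentclass[a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\cpl}{\textup{Cpl}}
\newcommand{\id}{\textup{id}}
\newcommand{\mc}{\textup{MC}}
\newcommand{\Sec}{\textup{Sec}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

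\begin{document}

\title[A short proof of the Brenier theorem on iterated Wasserstein spaces]
{A Short Proof of the Brenier Theorem for measures on
$(\Pc_2(\ldots\Pc_2(H)\ldots),\W_2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beiglb\"ock, Pammer and Schrott showed that each iterated Wasserstein space
$\Pc_2^N(H)$ over a separable Hilbert space $H$ carries a probability of full
support from which every quadratic transport problem has a unique solution,
given by a map. We give a short proof of this theorem which needs no dual
potentials, no differentiability theorem and no Gaussian measures. It combines
two observations. Monotone sets can be lifted from $\Pc_2^N(H)$ to
$L_2([0,1]^N;H)$, and a Baire-generic square-integrable function has an adapted
law that is transport regular of all orders.

As a complement, we recover the description of the optimizer by a convex
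potential, and the transport regularity of the original reference measure built
from the Wiener sheet.

\medskip

\noindent\emph{keywords: optimal transport for random measures, Brenier's
theorem, Monge problem, monotone sets, Baire category.}
\end{abstract}

\maketitle

\section{Introduction}

Given a complete separable metric space $(\X,d)$, denote by $\Pc_2(\X)$ the set
of Borel probabilities on $\X$ with finite second moment, metrized by
\begin{align}\label{eq:W2}
\W_2^2(\mu,\nu)=\inf_{\pi\in\cpl(\mu,\nu)}\int d^2\,d\pi ,
\end{align}
where $\cpl(\mu,\nu)$ is the set of couplings. A measure $\mu\in\Pc_2(\X)$ is
\emph{transport regular} if, for every $\nu\in\Pc_2(\X)$, problem \eqref{eq:W2}
has exactly one minimizer and this minimizer is of Monge type, i.e.\ equals
$(\id,T)_\#\mu$ for a Borel map $T$. By Brenier's theorem \cite{Br91},
absolutely continuous measures in $\Pc_2(\R^d)$ have this property.

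As $(\Pc_2(\X),\W_2)$ is again complete and separable, the construction can be
repeated. We fix a separable Hilbert space $H$ and put $\Pc_2^0(H):=H$,
$\Pc_2^{k+1}(H):=\Pc_2(\Pc_2^k(H))$. The metric is called $\W_2$ on all levels,
including $k=0$. Let $\Rc_0:=H$ and
\[
\Rc_{k+1}:=\big\{P\in\Pc_2^{k+1}(H): P\text{ is transport regular and }
p\in\Rc_k\text{ for $P$-a.e.\ }p\big\}.
\]
The elements of $\Rc_k$ are called \emph{transport regular of all orders}. This
article gives a new proof of the main theorem of Beiglb\"ock--Pammer--Schrott
\cite[Theorem 1.1]{BePaSc25}, including the refinements stated there right
after it.

\begin{theorem}[Monge solutions]\label{thm:main}
For every $N\ge1$ there is $\Lambda\in\Pc_2^{N+1}(H)$ whose support is all of
$\Pc_2^N(H)$ and such that $\Lambda$, as well as every $P\in\Pc_2^{N+1}(H)$ with
$P\ll\Lambda$, is transport regular of all orders.
\end{theorem}

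\begin{corollary}\label{cor:dense}
The set $\Rc_{N+1}$ is dense in $\Pc_2^{N+1}(H)$.
\end{corollary}

The proof in \cite{BePaSc25} passes through dual potentials. These are
identified with convex functions on $L_2([0,1]^N;H)$ by means of a transfer
principle, which in turn rests on the denseness of bi-adapted Monge couplings.
The potentials are then differentiated, using Brenier's theorem for Gaussian
measures on Hilbert spaces and an analysis of the paths of Hilbert-valued Wiener
processes. None of these steps occurs in our proof of Theorem~\ref{thm:main}.
From transport theory we take only that optimal couplings exist and have
monotone support. The other tools are measurable selection and Baire's theorem.

\subsection{Lifting monotone sets and flipping binary digits}

As in \cite{BePaSc25}, we parametrize $\Pc_2^k(H)$ by the Hilbert space
$L_2^k:=L_2([0,1]^k;H)$, through the \emph{adapted law}
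$\ell:L_2^k\to\Pc_2^k(H)$ recalled in Section~\ref{sec:adlaw}. The argument has
two parts.

The first part uses that $\ell$ is $1$-Lipschitz. Given a monotone set in
$\Pc_2^k(H)\times\Pc_2^k(H)$, the pairs above it whose distance is preserved by
$\ell$ form a monotone set in $L_2^k\times L_2^k$. In a Hilbert space, a
monotone set is single-valued outside countably many \emph{thin} sets, that is,
closed sets whose secants miss an open set of directions. So we are led to look
for measures on $L_2^k$ that vanish on thin sets.

The second part provides such measures. The model case is the Rademacher series
\[
X(u)=\sum_{n\ge1}2^{-n}r_n(u)\,v_n,\qquad u\in[0,1],
\]
where the unit vectors $v_n\in H$ cluster at every point of the unit sphere.
Flipping the $n$-th binary digit of $u$ moves $X(u)$ parallel to $v_n$. A set of
positive measure overlaps with its flip once $n$ is large, so its image under
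$X$ has secants in a dense set of directions and cannot lie in a thin set. By
Baire's theorem, a generic element of $L_2^k$ behaves in this way in each of its
$k$ variables. The measure $\Lambda$ will be a countable mixture of adapted laws
of such elements.

\subsection{Convex potentials and the Wiener sheet}

Although Theorem~\ref{thm:main} is proved without potentials, they are easy to
recover afterwards. The same criterion also applies to the reference measure of
\cite{BePaSc25}, so that we obtain \cite[Theorem 1.5]{BePaSc25} as well. A
function $\psi$ on $L_2^N$ is \emph{adapted-law invariant} if
$\psi=\phi\circ\ell$ for some function $\phi$ on $\Pc_2^N(H)$.

\begin{theorem}[$N$-iterated Brenier]\label{thm:brenier}
Let $\Lambda$ be the measure constructed in Section~\ref{sec:construction}, or
the law of $\ell(W)$ for a non-degenerate $H$-valued Wiener sheet $W$ with $N$
parameters. In both cases $\Lambda$ has the properties stated in
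Theorem~\ref{thm:main}.

Moreover, let $P,Q\in\Pc_2^{N+1}(H)$ with $P\ll\Lambda$, and let $X$ be an
$L_2^N$-valued random variable with $\ell(X)\sim P$. Then $\Pi\in\cpl(P,Q)$ is
optimal if and only if
\[
\Pi\sim\big(\ell(X),\ell(\nabla\psi(X))\big)
\]
for a proper, convex, lsc, adapted-law invariant
$\psi:L_2^N\to(-\infty,\infty]$ with $\partial\psi(X)\neq\emptyset$ a.s. For
every such $\psi$, the set $\partial\psi(X)$ has a.s.\ exactly one element,
denoted by $\nabla\psi(X)$.
\end{theorem}

We do not revisit the applications to adapted transport given in
\cite{BePaSc25}.

\subsection{Related literature}

The Monge problem for measures on a Wasserstein space was first solved by
Emami--Pass \cite{EmPa25}, over a compact manifold and for reference measures
satisfying Dello Schiavo's Rademacher theorem \cite{De20}. For Hilbert spaces,
the case $N=1$ was treated independently by Pinzi--Savar\'e \cite{PiSa25} and
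in \cite{BePaSc25}. Pinzi \cite{Pi26} extended the case $N=1$ to strictly convex
Banach spaces and exponents $p>1$, under a Gaussian regularity assumption, by
means of transport theory on the Lions lift. For general $N$, the only earlier
proof we know of is the one in \cite{BePaSc25}.

Several ingredients below are borrowed. The adapted law and the induction over
the levels come from \cite{BePaSc25}. The two conditions of
Definition~\ref{def:admissible} are modelled on the criterion in
\cite[Section 8.1]{BePaSc25} and on the super-regular measures of
\cite{PiSa25}. Lemma~\ref{lem:thin} is a form of Zaj\'{\i}\v{c}ek's theorem on
monotone operators \cite{Za78}; we include its short proof. Lifting a transport
problem to the pairs that realize a quotient distance is a known device for
compact group actions, see Lott--Villani \cite{LoVi09} and
Galaz-Garc\'{\i}a--Kell--Mondino--Sosa \cite[Sections 3 and 4]{GaKeMoSo18}, who
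use it to pass the existence of optimal maps to the quotient. Monge theorems
have been derived directly from cyclical monotonicity, by overlap or density
arguments, for instance in \cite{CaHu15,RaSc18}. Finally,
Lemma~\ref{lem:generic} follows the pattern of Banach's category proof that
nowhere differentiable functions exist \cite{Ba31}.

What we believe to be new is the construction of transport regular measures by
digit flips, and the observation that regularity on the lower levels gives the
exact lifting of Lemma~\ref{lem:lift}, which makes the transfer principle and
the convex analysis dispensable.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} sets up adapted laws and monotone sets.
Section~\ref{sec:criterion} gives a criterion for transport regularity.
Section~\ref{sec:construction} constructs measures that satisfy it and completes
the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:dense}.
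Section~\ref{sec:complements}, which is not needed for these results, proves
Theorem~\ref{thm:brenier}.

\section{Adapted laws and monotone sets}\label{sec:prelim}

\subsection{Recap on adapted laws}\label{sec:adlaw}

Let $\lambda$ be Lebesgue measure on $[0,1]$ and let $L_2^0:=H$. We identify
$L_2^{k+1}$ with $L_2([0,1];L_2^k)$, writing $X(u):=X(u,\cdot)\in L_2^k$ for
$X\in L_2^{k+1}$. The adapted law $\ell:L_2^k\to\Pc_2^k(H)$ is the identity for
$k=0$ and is defined recursively by
\[
\ell(X):=\big(u\mapsto\ell(X(u))\big)_\#\lambda=\ell_\#(X_\#\lambda),
\qquad X\in L_2^{k+1}.
\]
By induction on $k$, it is well defined and satisfies
\begin{align}\label{eq:lip}
\W_2(\ell(X),\ell(Y))\le\|X-Y\|.
\end{align}
Indeed, \eqref{eq:lip} on level $k$ shows that $u\mapsto\ell(X(u))$ is
measurable and square integrable, and the law of
$u\mapsto(\ell(X(u)),\ell(Y(u)))$ is a coupling of cost at most $\|X-Y\|^2$.

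\subsection{Monotone sets}

For $\Gamma\subseteq\X\times\X$ write $\Gamma(x):=\{y:(x,y)\in\Gamma\}$. The set
$\Gamma$ is \emph{monotone} if
\[
d^2(x,y)+d^2(x',y')\le d^2(x,y')+d^2(x',y)\qquad\text{for all }
(x,y),(x',y')\in\Gamma .
\]
In a Hilbert space this means $\langle x-x',y-y'\rangle\ge0$. We use three
textbook facts, valid for complete separable metric spaces $\X,\Y$. Throughout,
``a.e.'' means outside a Borel null set.
\begin{enumerate}
\item[(F1)] Problem \eqref{eq:W2} has a minimizer, and the support of every
minimizer is monotone \cite[Theorems 4.1 and 5.10]{Vi09}.
\item[(F2)] If $\mu$ is a probability on $\X$ and the Borel set
$B\subseteq\X\times\Y$ has a non-empty section at $\mu$-a.e.\ $x$, then there is
a Borel map $f$ with $(x,f(x))\in B$ for $\mu$-a.e.\ $x$
\cite[Theorems 18.1 and 21.10]{Ke95}.
\item[(F3)] Borel images of Borel sets are universally measurable
\cite[Theorem 21.10]{Ke95}. Hence, for a Borel map $f:\X\to\Y$, a property holds
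at $f_\#\mu$-a.e.\ point if and only if it holds at $f(x)$ for $\mu$-a.e.\ $x$.
We use this without further mention.
\end{enumerate}

\begin{definition}
A closed subset $S$ of a separable Hilbert space $E$ is \emph{thin} if its cone
of secants $\Sec(S):=\{s(x-x'):s\in\R,\ x,x'\in S\}$ is not dense in $E$.
\end{definition}

\begin{lemma}\label{lem:thin}
If $\Gamma\subseteq E\times E$ is monotone, then $\{x:\#\Gamma(x)>1\}$ is
covered by countably many thin sets.
\end{lemma}

\begin{proof}
For $a\neq b$ in a countable dense subset of $E$, let $S_{a,b}$ be the set of
$x$ such that $\Gamma(x)$ meets both of the balls of radius $\|a-b\|/4$ around
$a$ and $b$. These sets cover $\{x:\#\Gamma(x)>1\}$. Given $x,x'\in S_{a,b}$,
pick $y\in\Gamma(x)$ in the ball around $b$ and $y'\in\Gamma(x')$ in the ball
around $a$. With $z=x-x'$ we get
\[
0\le\langle z,y-y'\rangle\le\langle z,b-a\rangle+\tfrac12\|a-b\|\,\|z\| .
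\]
The resulting condition $\langle z,a-b\rangle\le\frac12\|a-b\|\,\|z\|$ is closed
and positively homogeneous in $z$, and $x,x'$ may be exchanged. So it holds on
the closure of $\Sec(\overline{S_{a,b}})$. It fails for $z=a-b$, hence
$\overline{S_{a,b}}$ is thin.
\end{proof}

\section{Criterion for transport regularity}\label{sec:criterion}

In this section we reduce transport regularity on $\Pc_2^k(H)$ to
Lemma~\ref{lem:thin}. We first show that equality can be achieved in
\eqref{eq:lip}, with $X$ prescribed, as soon as $\ell(X)$ is transport regular
of all orders.

\begin{lemma}\label{lem:lift}
Let $X\in L_2^k$ with $\ell(X)\in\Rc_k$. For every $Q\in\Pc_2^k(H)$ there is
$Y\in L_2^k$ such that
\[
\ell(Y)=Q\quad\text{and}\quad\|X-Y\|=\W_2(\ell(X),Q).
\]
\end{lemma}

\begin{proof}
For $k=0$ take $Y=Q$. Assume the claim for $k$, and let $X\in L_2^{k+1}$ with
$P:=\ell(X)\in\Rc_{k+1}$. Let $T$ be the optimal map from $P$ to $Q$ and put
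$p_u:=\ell(X(u))$. Since $p_u\in\Rc_k$ for a.e.\ $u$, the Borel set
\[
\big\{(u,y)\in[0,1]\times L_2^k:\ \ell(y)=T(p_u),\
\|X(u)-y\|=\W_2(p_u,T(p_u))\big\}
\]
has a non-empty section at a.e.\ $u$. Let $u\mapsto Y(u)$ be a selection as in
(F2). Then
\[
\int_0^1\|X(u)-Y(u)\|^2\,du=\int\W_2^2(p,T(p))\,dP(p)=\W_2^2(P,Q).
\]
In particular $Y\in L_2^{k+1}$, and $\ell(Y)=T_\#P=Q$.
\end{proof}

\begin{definition}\label{def:admissible}
A measure $m\in\Pc_2(L_2^k)$ is \emph{admissible} if
\begin{enumerate}
\item[(A1)] $m(S)=0$ for every thin set $S\subseteq L_2^k$,
\item[(A2)] $\ell(x)\in\Rc_k$ for $m$-a.e.\ $x$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:criterion}
Let $m\in\Pc_2(L_2^k)$ be admissible and let $P\in\Pc_2^{k+1}(H)$ with
$P\ll\ell_\#m$. Then every monotone $\Gamma\subseteq\Pc_2^k(H)\times\Pc_2^k(H)$
satisfies $\#\Gamma(p)\le1$ for $P$-a.e.\ $p$, and $P\in\Rc_{k+1}$.
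\end{proposition}

\begin{proof}
Consider the lifted set
\begin{align}\label{eq:hat}
\widehat\Gamma:=\big\{(x,y)\in L_2^k\times L_2^k:\ (\ell(x),\ell(y))\in\Gamma,\
\|x-y\|=\W_2(\ell(x),\ell(y))\big\}.
\end{align}
It is monotone, because for $(x,y),(x',y')\in\widehat\Gamma$ the monotonicity of
$\Gamma$ and \eqref{eq:lip} give
\[
\|x-y\|^2+\|x'-y'\|^2\le\W_2^2(\ell(x),\ell(y'))+\W_2^2(\ell(x'),\ell(y))
\le\|x-y'\|^2+\|x'-y\|^2 .
\]
For $m$-a.e.\ $x$ we therefore have $\#\widehat\Gamma(x)\le1$, by (A1) and
Lemma~\ref{lem:thin}. On the other hand, for $m$-a.e.\ $x$, the map $\ell$ sends
$\widehat\Gamma(x)$ onto $\Gamma(\ell(x))$, by (A2) and Lemma~\ref{lem:lift}.
Thus $\#\Gamma(p)\le1$ for $\ell_\#m$-a.e.\ $p$, and so for $P$-a.e.\ $p$.

Now let $\Pi,\Pi'$ be optimal couplings of $P$ and some $Q\in\Pc_2^{k+1}(H)$.
Then $(\Pi+\Pi')/2$ is optimal, so its support $\Gamma$ is monotone by (F1). For
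$P$-a.e.\ $p$, the disintegrations $\Pi_p$ and $\Pi'_p$ are concentrated on
$\Gamma(p)$, hence they are the same Dirac measure. So $\Pi=\Pi'$ and $\Pi$ is
of Monge type. Thus $P$ is transport regular, and (A2) yields $P\in\Rc_{k+1}$.
\end{proof}

\section{Construction of transport regular measures}\label{sec:construction}

It remains to find an admissible measure of full support. We obtain it from the
laws of generic elements of $L_2^{N+1}$.

\subsection{Rough functions}

For $u\in[0,1]$ not a dyadic rational, let $r_n(u)=\pm1$ according to whether
the $n$-th binary digit of $u$ is $0$ or $1$, and let $\sigma_n(u)$ be the
number obtained by flipping this digit. Then $\sigma_n$ is a
$\lambda$-preserving involution and $r_n\circ\sigma_n=-r_n$. For every Borel set
$A\subseteq[0,1]$,
\begin{align}\label{eq:overlap}
\lambda(A\cap\sigma_nA)\to\lambda(A)\qquad(n\to\infty).
\end{align}
Indeed, a finite union of dyadic intervals is $\sigma_n$-invariant for large
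$n$, and $A$ can be approximated in measure by such unions. For $1\le t\le k$
define a bounded linear operator $D_{t,n}$ on $L_2^k$ by
\[
(D_{t,n}X)(u_1,\dots,u_k):=\tfrac12\,r_n(u_t)\big(X(u_1,\dots,u_k)
-X(u_1,\dots,\sigma_n(u_t),\dots,u_k)\big).
\]
We view $V\in L_2^{k-t}$ as an element of $L_2^k$ that depends only on
$u_{t+1},\dots,u_k$, and set
\[
\delta_{t,n}(X,V):=\inf_{s\in\R}\|V-sD_{t,n}X\| .
\]
This quantity is upper semicontinuous in $X$ and $1$-Lipschitz in $V$.

\begin{definition}\label{def:rough}
We call $X\in L_2^k$ \emph{rough} if $\liminf_{n}\delta_{t,n}(X,V)=0$ for all
$1\le t\le k$ and all $V\in L_2^{k-t}$. (For $k=0$ there is no condition.)
\end{definition}

By the Lipschitz property, it suffices to test $V$ in a countable dense subset
of $L_2^{k-t}$.

\begin{lemma}\label{lem:generic}
The rough elements form a dense $G_\delta$ subset of $L_2^k$.
\end{lemma}

\begin{proof}
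By Baire's theorem it is enough to show that, for fixed $t$, $V$ and $j\in\N$,
the open set
\[
O:=\{X\in L_2^k:\ \delta_{t,n}(X,V)<1/j\text{ for some }n\ge j\}
\]
is dense. The functions $X_0$ that depend on only finitely many binary digits of
$u_1,\dots,u_k$ are dense in $L_2^k$. Given such an $X_0$, choose $n\ge j$ with
$D_{t,n}X_0=0$. For $\epsilon>0$, the function $X:=X_0+\epsilon\,r_n(u_t)V$
satisfies $D_{t,n}X=\epsilon V$, so $X\in O$. Finally
$\|X-X_0\|=\epsilon\|V\|$ is as small as we wish.
\end{proof}

\begin{lemma}\label{lem:rough}
Let $X\in L_2^{k+1}$ be rough. Then
\begin{enumerate}
\item $X_\#\lambda$ vanishes on all thin subsets of $L_2^k$,
\item $X(u)\in L_2^k$ is rough for a.e.\ $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $S$ be thin and $A:=\{u:X(u)\in S\}$. Choose $V\in L_2^k$ and $\rho>0$
with $\|V-z\|\ge\rho$ for all $z\in\Sec(S)$. For $u\in A\cap\sigma_nA$ and
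$s\in\R$ we have $s(D_{1,n}X)(u)\in\Sec(S)$. Hence
\[
\delta_{1,n}^2(X,V)\ge\rho^2\,\lambda(A\cap\sigma_nA).
\]
Taking the $\liminf$ and using \eqref{eq:overlap} gives $\lambda(A)=0$.

(2) Fix $1\le t\le k$ and $V\in L_2^{k-t}$. Since
$D_{t,n}(X(u))=(D_{t+1,n}X)(u)$, we have
\[
\int_0^1\delta_{t,n}^2(X(u),V)\,du\le\delta_{t+1,n}^2(X,V).
\]
By Fatou's lemma, $\liminf_n\delta_{t,n}(X(u),V)=0$ for a.e.\ $u$. Only
countably many pairs $(t,V)$ need to be tested, so the claim follows.
\end{proof}

\begin{proposition}\label{prop:rough}
If $X\in L_2^{k+1}$ is rough, then $X_\#\lambda$ is admissible and
$\ell(X)\in\Rc_{k+1}$.
\end{proposition}

\begin{proof}
We use induction on $k\ge0$. Condition (A1) is Lemma~\ref{lem:rough}(1).
Condition (A2) is trivial for $k=0$, and for $k\ge1$ it follows from
Lemma~\ref{lem:rough}(2) and the induction hypothesis. Now
$\ell(X)=\ell_\#(X_\#\lambda)\in\Rc_{k+1}$ by Proposition~\ref{prop:criterion}.
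\end{proof}

In particular, Lemma~\ref{lem:lift} applies to every rough $X$. As rough
elements exist, the continuous map $\ell:L_2^k\to\Pc_2^k(H)$ is surjective for
every $k$.

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:dense}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:generic} there is a sequence $(X_j)_j$ of rough elements which
is dense in $L_2^{N+1}$. Choose $a_j>0$ with $\sum_ja_j=1$ and
$\sum_ja_j\|X_j\|^2<\infty$, and set
\[
m:=\sum_ja_j\,(X_j)_\#\lambda\in\Pc_2(L_2^N),\qquad
\Lambda:=\ell_\#m=\sum_ja_j\,\ell(X_j).
\]
Conditions (A1) and (A2) pass to countable mixtures, so $m$ is admissible by
Proposition~\ref{prop:rough}. By Proposition~\ref{prop:criterion}, every
$P\in\Pc_2^{N+1}(H)$ with $P\ll\Lambda$ belongs to $\Rc_{N+1}$.

Given $x\in L_2^N$ and $\epsilon>0$, some $X_j$ satisfies
$\int_0^1\|X_j(u)-x\|^2\,du<\epsilon^2$, so $m$ charges the ball of radius
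$\epsilon$ around $x$. Thus $m$ has full support. Since $\ell$ is continuous and
surjective, so has $\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
The measures $\ell(X_j)$ lie in $\Rc_{N+1}$. They are dense, again because
$\ell$ is continuous and surjective.
\end{proof}

\section{The Wiener sheet and convex potentials}\label{sec:complements}

In this last section we derive Theorem~\ref{thm:brenier} from the same
criterion.

\subsection{Admissibility of the Wiener sheet}

Let $C$ be an injective, positive, symmetric trace class operator on $H$. A
non-degenerate Wiener sheet is a continuous centered Gaussian process
$(W(u))_{u\in[0,1]^N}$ in $H$ with
\[
\E\big[\langle W(u),x\rangle\langle W(v),y\rangle\big]
=\langle Cx,y\rangle\prod_{t=1}^N\min(u_t,v_t).
\]
Its law $\gamma_N$ on $L_2^N$ is the centered Gaussian measure with covariance
$C_N=K^{\otimes N}\otimes C$, where $K$ is the integral operator on $L_2([0,1])$
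with kernel $\min(u,v)$; we include $N=0$, with $C_0=C$. As $C_N$ is injective,
$\gamma_N$ has full support. Comparing covariances shows that $\gamma_{N+1}$ is
the law of an $L_2^N$-valued Wiener process $(B_u)_{u\in[0,1]}$ with
$B_1\sim\gamma_N$.

\begin{proposition}\label{prop:sheet}
For every $N\ge0$, the measure $\gamma_N$ is admissible.
\end{proposition}

\begin{proof}
We start with (A1). Let $S\neq\emptyset$ be thin. The range of $C_N$ is dense,
so there is $v=C_Nw\notin\Sec(S)$. Then $v\neq0$, and each line parallel to $v$
meets $S$ at most once. For $Z\sim\gamma_N$, the variable
$\xi:=\langle Z,w\rangle/\langle v,w\rangle$ is a non-degenerate Gaussian which
is uncorrelated with, hence independent of, $Z-\xi v$. Conditioning on $Z-\xi v$
gives $\gamma_N(S)=0$.

We prove (A2) by induction, the case $N=0$ being trivial. Assume it for $N$, and
let $B$ be the Wiener process above. By Proposition~\ref{prop:criterion} it
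suffices to show that $B_\#\lambda$ is a.s.\ admissible.

Take a Borel set $G$ with $\gamma_N(G)=1$ and $\ell(G)\subseteq\Rc_N$. By
Fubini's theorem, a.s.\ $B_u/\sqrt u\in G$ for a.e.\ $u$. A dilation of $H$
induces on each $\Pc_2^k(H)$ a bijection that multiplies distances by a
constant. These bijections are compatible with $\ell$ and preserve the sets
$\Rc_k$. Hence $B_\#\lambda$ a.s.\ satisfies (A2).

Next, let $U$ belong to a countable base of non-empty open subsets of $L_2^N$.
Put $h_n:=2^{-n}$, and let $g_n$ be the indicator function of
\[
\big\{u\in[0,1-h_n]:\ (B_{u+h_n}-B_u)/\sqrt{h_n}\in U\big\}.
\]
For a dyadic interval $I$, the mean of $\int_Ig_n\,d\lambda$ tends to
$\gamma_N(U)\lambda(I)$. Its variance is at most $2h_n$, because $g_n(u)$ and
$g_n(u')$ are independent for $|u-u'|\ge h_n$. These variances are summable, so
a.s.
\begin{align}\label{eq:weak}
\int_Ag_n\,d\lambda\to\gamma_N(U)\,\lambda(A)
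\end{align}
for all $U$ in the base and all dyadic intervals $A$. As $0\le g_n\le1$,
\eqref{eq:weak} then extends to all Borel sets $A$. Fix a path with this
property and a thin set $S$. Choose $U$ disjoint from $\Sec(S)$ and let
$A:=\{u:B_u\in S\}$. Then $g_n$ vanishes on $A\cap(A-h_n)$, so
$\int_Ag_n\,d\lambda\le\lambda(A\setminus(A-h_n))\to0$. Since $\gamma_N(U)>0$,
we get $\lambda(A)=0$. Hence $B_\#\lambda$ a.s.\ satisfies (A1).
\end{proof}

\subsection{Convex potentials and proof of Theorem~\ref{thm:brenier}}

For $p,q\in\Pc_2^N(H)$ put $|p|:=\W_2(p,\ell(0))$ and define the maximal
covariance by
\[
\mc(p,q):=\tfrac12\big(|p|^2+|q|^2-\W_2^2(p,q)\big).
\]
For a proper function $\phi:\Pc_2^N(H)\to(-\infty,\infty]$ let
\[
\phi^\mc(q):=\sup_p\big(\mc(p,q)-\phi(p)\big),\qquad
\Gamma_\phi:=\{(p,q):\phi(p)+\phi^\mc(q)=\mc(p,q)\}.
\]
The set $\Gamma_\phi$ is monotone, since $\phi(p)+\phi^\mc(q)\ge\mc(p,q)$ for
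all $p,q$. Kantorovich duality \cite[Theorem 5.10(ii)]{Vi09}, applied to the
cost $-\mc$, states that a coupling of $P,Q\in\Pc_2^{N+1}(H)$ is optimal if and
only if it is concentrated on $\Gamma_\phi$ for some proper $\phi$, and that one
may then take $\phi=(\phi^\mc)^\mc$. The first identity in the next lemma is
\cite[Theorem 1.8]{BePaSc25}, which here follows from the denseness of rough
elements.

\begin{lemma}\label{lem:conj}
If $\phi$ is proper, then $(\phi\circ\ell)^*=\phi^\mc\circ\ell$. Moreover, the
graph of $\partial(\phi\circ\ell)$ is the set $\widehat{\Gamma_\phi}$ defined in
\eqref{eq:hat}.
\end{lemma}

\begin{proof}
As $\ell(0)$ is an iterated Dirac measure, $|\ell(x)|=\|x\|$ by induction. Hence
\eqref{eq:lip} reads $\langle x,y\rangle\le\mc(\ell(x),\ell(y))$, with equality
exactly when $\|x-y\|=\W_2(\ell(x),\ell(y))$. The identity
\[
\inf\{\|x-y\|:\ell(x)=p\}=\W_2(p,\ell(y))
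\]
holds for rough $y$ by Lemma~\ref{lem:lift}. Both sides are $1$-Lipschitz in
$y$, so it holds for all $y$. Equivalently,
$\sup\{\langle x,y\rangle:\ell(x)=p\}=\mc(p,\ell(y))$. Subtracting $\phi(p)$ and
taking the supremum over $p$ proves the first claim. Consequently,
$y\in\partial(\phi\circ\ell)(x)$ if and only if both inequalities in
\[
\phi(\ell(x))+\phi^\mc(\ell(y))\ge\mc(\ell(x),\ell(y))\ge\langle x,y\rangle
\]
are equalities. This is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:brenier}]
In both cases $\Lambda=\ell_\#m$ for an admissible $m$ of full support, see
Proposition~\ref{prop:sheet} for the Wiener sheet. So the first assertion
follows from Proposition~\ref{prop:criterion} and the fact that $\ell$ is
continuous and surjective.

Let $\psi=\phi\circ\ell$ be proper, convex and lsc with
$\partial\psi(X)\neq\emptyset$ a.s. By Proposition~\ref{prop:criterion},
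$\#\Gamma_\phi(\ell(X))\le1$ a.s. By Lemma~\ref{lem:conj}, all elements of the
convex set $\partial\psi(X)$ then have the same adapted law, and thus the same
norm. By strict convexity of the norm, $\partial\psi(X)$ has a single element
$\nabla\psi(X)$. It is a.s.\ equal to a Borel function of $X$, by (F2) applied
to the closed graph of $\partial\psi$. Since
$(\ell(X),\ell(\nabla\psi(X)))\in\Gamma_\phi$ a.s., the coupling $\Pi$ is
optimal if it is the law of this pair.

Conversely, let $\Pi=(\id,T)_\#P$ be optimal. Choose a proper
$\phi=(\phi^\mc)^\mc$ such that $\Pi$ is concentrated on $\Gamma_\phi$. Then
$\phi^\mc$ is proper, and $\psi:=\phi\circ\ell=(\phi^\mc\circ\ell)^*$ is convex
and lsc by Lemma~\ref{lem:conj}. Almost surely $\ell(X)\in\Rc_N$ and
$(\ell(X),T(\ell(X)))\in\Gamma_\phi$, so Lemma~\ref{lem:lift} provides
$y\in\widehat{\Gamma_\phi}(X)=\partial\psi(X)$ with $\ell(y)=T(\ell(X))$. By the
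previous paragraph $y=\nabla\psi(X)$ a.s., and therefore
$\Pi\sim(\ell(X),\ell(\nabla\psi(X)))$.
\end{proof}

\end{document}
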